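# A Short Proof of the Convexity Criterion for Eliciting Continuous Information on Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous, nowhere locally constant parameter of a distribution on finitely many outcomes. Lambert's convexity criterion states that an expert can be given strict incentives to report the parameter, and can be paid more for being closer to the truth, exactly when its level sets are convex. I give a short, self-contained proof. A sign comparison along line segments orients the level sets, and a series indexed by the rationals defines the contract. The proof uses no separation theorem, no integral, and no continuity or measurability of the normal vectors. It also covers overlapping level sets. In that case the two extreme level sets must be closed. This condition is missing from the original statement, and I show that it is necessary.

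## 1 Introduction

A principal wants to know one numerical feature of an uncertain outcome, such as its mean. She asks an expert, waits for the outcome, and pays him according to what he said and what happened. For which features can she make an honest answer strictly better than any other?

Lambert (2009, Theorem 3.1) answers this question for finitely many outcomes and for parameters that are continuous and nowhere locally constant: the distributions sharing any given value of the parameter must form a convex set. The same condition lets the principal reward accuracy, so that the expected payment rises as the report approaches the truth.

Necessity is immediate, and the work lies in building a contract from convexity. The proofs known to me have three stages. They show that each intermediate level set is a hyperplane separating lower values from higher ones. They show that its normal depends continuously, or at least measurably, on the level. Finally, they integrate the normal.

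In this paper I shorten the first stage and remove the second. For the first, it is enough to compare the signs of one linear function at the two ends of a segment. The second is needed only because the normals are integrated. Any two distinct reports have a rational number between them, so a sum of normals over rational levels already distinguishes them. With summable weights, this sum converges however the normals vary.

Lambert's model also allows several reports to be correct for the same distribution, and one further paragraph of proof covers this case. Here the original statement needs a small correction: the lowest and highest level sets must be closed. Every strictly proper contract forces this condition, and Example 3.2 shows that the other assumptions do not. The proof therefore establishes the original statement in every case in which it is true.

Section 2 sets out the model. Section 3 states the criterion and, as a supplement, recovers the integral representation of smooth contracts. Section 4 compares the argument with earlier work, and Section 5 concludes. The proofs are in the appendix.

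## 2 The model

The model is that of Lambert (2009). The outcome $\omega$ belongs to a finite set $\Omega$, and $\Delta=\Delta(\Omega)\subset\mathbb R^\Omega$ is the simplex of distributions.

### 2.1 Information sets

A *continuous information set* is a family $\mathcal S=\{A_x\}_{x\in[a,b]}$ of subsets of $\Delta$, with $a<b$. The report $x$ is *correct* under $p$ when $p\in A_x$. The family is exhaustive and non-redundant:

$$\bigcup_x A_x=\Delta,\qquad A_x\not\subseteq A_y\ \text{ whenever } x\ne y .$$

It is *regular* if it satisfies two more conditions.

- **(R1)** Every $A_x$ has empty interior relative to $\Delta$.
- **(R2)** If $p\in A_x$, $q\in A_y$ and $x<y$, then every path in $\Delta$ from $p$ to $q$ meets $A_t$ for each $t\in[x,y]$.

The main example is the family of level sets of a continuous, nowhere locally constant function $\Delta\to\mathbb R$. Those sets are pairwise disjoint, but the definition permits overlaps. I use (R2) only for line segments.

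### 2.2 Compensation schemes

A *contract* $\Pi$ assigns to each report a security $\Pi(A_x)\in\mathbb R^\Omega$, which pays $\Pi(A_x)[\omega]$ in outcome $\omega$. Write $\Pi(A_x,p)$ for its expected value under $p$. The contract is *strictly proper* if, under every $p$, the optimal reports are exactly the correct ones:

$$p\in A_x\iff \Pi(A_x,p)\ge \Pi(A_y,p)\ \text{ for all } y. \tag{2.1}$$

It is *accuracy rewarding* if it is strictly proper and, under every $p$, the inequality $\Pi(A_x,p)<\Pi(A_y,p)$ holds in each of the following cases:

- $x<y\le z$ for all correct reports $z$;
- $z\le y<x$ for all correct reports $z$.

### 2.3 Notation

The space $\mathbb R^\Omega$ carries its usual inner product, so $\Pi(A_x,p)=\langle \Pi(A_x),p\rangle$. The function $\operatorname{sgn}$ takes the values $-1,0,1$. Fix an enumeration $t_1,t_2,\dots$ of the rationals in $(a,b)$.

## 3 Continuous information sets

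**Theorem 3.1.** *Let $\mathcal S=\{A_x\}_{x\in[a,b]}$ be a regular continuous information set on a finite outcome space.*

*(a) If the sets $A_x$ are pairwise disjoint, a strictly proper (resp. accuracy rewarding) contract exists if and only if every $A_x$ is convex.*

*(b) In general, a strictly proper (resp. accuracy rewarding) contract exists if and only if every $A_x$ is convex and the two sets $A_a$ and $A_b$ are closed.*

The idea is as follows. Fix $t\in(a,b)$. Since $A_t$ is convex with empty interior, some nonzero linear function vanishes on it. Any segment from a distribution below level $t$ to one above it crosses $A_t$, so the function has opposite signs at the two ends. This yields a unit vector $n_t$ such that, for all $x$ and all $p\in A_x$,

$$
\operatorname{sgn}\langle n_t,p\rangle=
\begin{cases}
0 & \text{if } p\in A_t,\\
\operatorname{sgn}(x-t) & \text{if } p\notin A_t.
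\end{cases}
\tag{3.1}
$$

Thus $n_t$ is a bet that the parameter exceeds $t$. The expert receives a share of this bet for every rational $t$ below his report:

$$\Pi(A_x)=\sum_{k:\;t_k<x}2^{-k}\,n_{t_k}. \tag{3.2}$$

If he reports too little, he forgoes a favorable bet. If he reports too much, he accepts an unfavorable one.

**Example 3.1.** Let the parameter be the mean of a nonconstant random variable $X$. Then $n_t$ is a positive multiple of $X-t$. Under (3.2), the expert buys a small amount of $X$ at every rational price in $(a,b)$ below his reported mean.

The next example shows that closedness cannot be omitted from part (b).

**Example 3.2.** Let $\Omega=\{1,2,3\}$ and $e=(0,0,1)$. For $x\in[0,1]$, put

$$B_x=\{p\in\Delta : p[1]=x\,(p[1]+p[2])\}.$$

This is the segment from $(x,1-x,0)$ to $e$. The family describes the probability of outcome 1 conditional on $\{1,2\}$. Now delete one point from one set: take $A_0=B_0\setminus\{e\}$, and $A_x=B_x$ for $x>0$.

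The sets $A_x$ are convex, exhaustive and non-redundant, and they satisfy (R1). To check (R2), only $x<t<y$ needs attention. The function $p\mapsto p[1]-t(p[1]+p[2])$ is nonpositive on $A_x$ and nonnegative on $A_y$. It therefore vanishes somewhere on any path between them, and its zero set is $B_t=A_t$.

So the family is regular. But $A_0$ is not closed, whereas the right side of (2.1) defines a closed set. No strictly proper contract exists.

The contract (3.2) jumps at rational reports, which Theorem 3.1 permits. If smooth payments are wanted, they can also be obtained from (3.1). The next result gives the integral representation in Lambert (2009, Theorem 3.2). It plays no part in the proof of Theorem 3.1.

**Theorem 3.2.** *Let $\mathcal S$ be a regular continuous information set on a finite outcome space that admits a strictly proper contract. Then $t\mapsto n_t$ is continuous on $(a,b)$. A contract that is continuously differentiable in $x$ is strictly proper (resp. accuracy rewarding) if and only if*

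$$\Pi(A_x)=S_0+\int_a^x\lambda(t)\,n_t\,dt \tag{3.3}$$

*for some $S_0\in\mathbb R^\Omega$ and some continuous $\lambda:[a,b]\to[0,\infty)$ that is not identically zero on any nondegenerate interval. The weight $\lambda(t)=(t-a)(b-t)$ gives one such contract.*

Lambert's statement also describes the base contract, here $n_t$, as continuously differentiable. I claim only its continuity on $(a,b)$, which is what his proof establishes.

## 4 Related literature

The necessity of convex level sets goes back to Osband (1985). Lambert, Pennock and Shoham (2008) gave the converse for continuous, nowhere locally constant parameters on finite outcome spaces. The formulation with information sets comes from Lambert (2009), as does the reading of oriented normals as securities. His proof identifies each intermediate level set with a hyperplane through a case analysis, proves continuity of the normal by estimates on a ball within that hyperplane, and then integrates. His results on finite information sets are a separate matter and are not treated here.

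Steinwart, Pasin, Williamson and Zhang (2014) extended the criterion for single-valued parameters beyond finite outcome spaces. The geometry behind this extension is developed by Steinwart (2015), who passes from convex level sets to convex sublevel and superlevel sets, obtains separating functionals, and studies their measurability and continuity. In the language of those papers, (3.1) provides an oriented identification function, up to a sign convention. I do not reprove their infinite-dimensional results.

Building a scoring rule by mixing threshold bets is a well-established idea. Schervish (1989) did so for probabilities, and Ehm, Gneiting, Jordan and Krüger (2016) for quantiles and expectiles. Jordan, Mühlemann and Ziegel (2019, Proposition 2.6 and the discussion after it) allow arbitrary nonnegative mixing measures, starting from a given monotone identification function. Closest in form to (3.2) is Corollary 4.6 of Lambert (2009), where a finite sum of normals elicits an interval containing the parameter. That corollary is deduced from the convexity criterion. The use of weights $2^{-k}$ on a countable separating family is familiar from utility theory, for example Rader (1963).

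The contribution here is to use such a series to prove the criterion itself, so that regularity of the normals is never needed. The sign argument of Step 1 and the treatment of overlaps in Step 2 make the proof complete without any of the results above.

## 5 Summary and conclusions

For regular continuous information on finitely many outcomes, the convexity criterion rests on two observations. Each intermediate convex level set defines a bet on whether the parameter exceeds that level. Countably many of these bets suffice to reward accuracy. When level sets overlap, the same contract works provided the two extreme sets are closed, and otherwise no contract works. Continuity of the normals enters only in the study of smooth contracts.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

**Only if part.** An accuracy rewarding contract is strictly proper. For a strictly proper contract, (2.1) defines each $A_x$ within $\Delta$ by weak linear inequalities. Hence $A_x$ is closed and convex.

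**If part.** Assume that every $A_x$ is convex, and that either the sets are pairwise disjoint or $A_a$ and $A_b$ are closed.

*Step 1. For each $t\in(a,b)$, some unit vector $n_t$ satisfies (3.1).*

If $A_t$ contained a basis of $\mathbb R^\Omega$, it would contain the convex hull of that basis, contrary to (R1). So some unit vector $n$ is orthogonal to $A_t$. The sets

$$L=\bigcup_{x<t}(A_x\setminus A_t),\qquad U=\bigcup_{x>t}(A_x\setminus A_t)$$

are nonempty by non-redundancy. For any $p\in L$ and $q\in U$, (R2) gives $s\in(0,1)$ with $(1-s)p+sq\in A_t$. Thus $(1-s)\langle n,p\rangle+s\langle n,q\rangle=0$, and

$$\operatorname{sgn}\langle n,p\rangle=-\operatorname{sgn}\langle n,q\rangle .$$

Since the pair was arbitrary, $\operatorname{sgn}\langle n,\cdot\rangle$ equals a constant $\sigma$ on $U$ and $-\sigma$ on $L$. Moreover $\sigma\neq0$, because $n$ is not orthogonal to all of $\Delta=L\cup A_t\cup U$. Take $n_t=\sigma n$.

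*Step 2. Let $p\in A_z\setminus A_x$. If $x<z$, then $\langle n_t,p\rangle>0$ for all $t>x$ close enough to $x$. If $x>z$, then $\langle n_t,p\rangle<0$ for all $t<x$ close enough to $x$.*

For disjoint sets this is immediate from (3.1). The rest of this step is needed only for overlaps.

By symmetry, assume $x<z$. The set $A_x$ is closed, by hypothesis if $x=a$ and by (3.1) otherwise. Choose in $A_x$ a basis of its linear span, and let $r$ be the average of the basis vectors. For $t\in(x,b)$, the function $\langle n_t,\cdot\rangle$ is nonpositive on $A_x$. It is not identically zero there, since $A_x\not\subseteq A_t$. Hence $\langle n_t,r\rangle<0$. As $A_x$ is closed, we can choose $\varepsilon\in(0,1)$ so that the segment from $p$ to $q=(1-\varepsilon)p+\varepsilon r$ misses $A_x$. Take $y$ with $q\in A_y$. Then $y>x$, since otherwise (R2) would force this segment to meet $A_x$. For $x<t<y$, (3.1) now gives

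$$0\le\langle n_t,q\rangle<(1-\varepsilon)\langle n_t,p\rangle .$$

*Step 3. The contract (3.2) is accuracy rewarding.*

The series converges absolutely because the $n_t$ are unit vectors. Let $p\in A_z$. Then

$$
\Pi(A_y,p)-\Pi(A_x,p)=
\begin{cases}
\displaystyle\phantom{-}\sum_{k:\;x\le t_k<y}2^{-k}\langle n_{t_k},p\rangle & \text{if } x<y\le z,\\[3ex]
\displaystyle-\sum_{k:\;y\le t_k<x}2^{-k}\langle n_{t_k},p\rangle & \text{if } z\le y<x.
\end{cases}
\tag{A.1}
$$

In both cases every term contributes a nonnegative amount, by (3.1). If $p\notin A_x$, some term contributes a positive amount, by Step 2 and the density of the rationals.

Taking $y=z$ shows that every correct report is optimal and every incorrect report is strictly worse. This is (2.1). In each of the two cases defining an accuracy rewarding contract, $x$ is incorrect, so (A.1) is positive, as required. ∎

### A.2 Proof of Theorem 3.2

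By Theorem 3.1(b), Steps 1 and 2 above apply.

**Continuity.** Fix $t\in(a,b)$. The function $\langle n_t,\cdot\rangle$ takes both signs on $\Delta$, hence on its relative interior. It therefore vanishes at a distribution with positive coordinates. Every nearby vector of $n_t^\perp$ has positive coordinates, so it is a multiple of a point of $A_t$. Thus $A_t$ spans $n_t^\perp$.

Suppose $s_j\to t$ and $n_{s_j}\to m$, and let $L$ and $U$ be the sets of Step 1 at level $t$. By (3.1), $\langle m,\cdot\rangle$ is nonnegative on $U$ and nonpositive on $L$. Mixing a point of $A_t$ with a point of $U$, or of $L$, shows that it lies in the closure of both sets. Hence $m$ is orthogonal to $A_t$, so $m=\pm n_t$. The sign on $U$ forces $m=n_t$. Compactness of the unit sphere now gives continuity at $t$.

**If part.** Repeat Step 3 with integrals in place of the sums in (A.1). The integrand has the required weak sign by (3.1). When $p\notin A_x$, it is nonzero on some interval, by Step 2 and the assumptions on $\lambda$. So (3.3) is accuracy rewarding. For $\lambda(t)=(t-a)(b-t)$, the function $\lambda(t)n_t$ extends continuously by zero to both endpoints, so the contract is continuously differentiable on $[a,b]$.

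**Only if part.** Let $\Pi$ be strictly proper, with continuous derivative $w(t)=\frac{d}{dt}\Pi(A_t)$. For $t\in(a,b)$, the first-order condition makes $w(t)$ orthogonal to $A_t$. Hence $w(t)=\lambda(t)n_t$, where $\lambda(t)=\langle w(t),n_t\rangle$ is continuous.

Suppose that $\lambda\le0$ on $[x,y]$, with $a<x<y<b$. Any $p\in A_y\setminus A_x$ would then satisfy

$$\Pi(A_y,p)-\Pi(A_x,p)=\int_x^y\lambda(t)\langle n_t,p\rangle\,dt\le0,$$

contrary to (2.1). By continuity, $\lambda$ is therefore nonnegative and is not identically zero on any nondegenerate interval. Finally, $\lambda=\|w\|$ extends continuously to $[a,b]$, and integrating $w$ gives (3.3) with $S_0=\Pi(A_a)$. ∎
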